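\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\psiav}{\psi_{av}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{hypo}{Hypotheses}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]

\title{Infinite time averaging for the Schr\"odinger equation with a
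polarizability term and an $L^{3/2}$ envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
We study the Schr\"odinger equation with a dipolar and a polarizability term,
driven by the field $\alpha(t)+\beta(t)\sin(\omega t)$. For large $\omega$, its
solutions follow an averaged equation on bounded time intervals. Morancey asked
whether this remains true on $[0,+\infty)$. For bounded coefficients and bounded
$\alpha,\beta$, we prove that it does, in the $L^2$ norm, if $\beta\in L^{3/2}$
and $\omega$ avoids a set of arbitrarily small measure. The dimension is
arbitrary and no spectral assumption is made. The proof rests on a maximal
Hausdorff--Young inequality of weak type for unitary propagators. In infinite
dimension, this inequality holds for $1<p\le 3/2$ and fails for $p>3/2$. On an
interval, with $\beta=(1+t)^{-2/3}$, a non constant dipolar moment, a generic
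continuous polarizability and a suitable unbounded $\alpha$, averaging fails at
every frequency. Finally, we consider the feedback law of Morancey's
simulations, in one dimension, near the ground state and under coupling
assumptions. We obtain approximate stabilization outside a small set of
frequencies, and we show by examples that frequencies do have to be excluded.
\end{abstract}
\hrule

\section{Introduction}

\subsection{Main results}

Let $D\subset\R^d$ be a bounded domain and $V,Q_1,Q_2\in L^\infty(D,\R)$. The
wave function of a polarizable particle in an electric field $u(t)$ solves
\begin{equation}\label{syst}
\left\{
\begin{aligned}
&i\partial_t\psi=(-\Delta+V)\psi+u(t)Q_1\psi+u(t)^2Q_2\psi,\quad x\in D,\\
&\psi_{|\partial D}=0,\qquad \psi(0)=\psi^0 .
\end{aligned}
\right.
\end{equation}
We write $\|\cdot\|$ and $\lag\cdot,\cdot\rag$ for the norm and the scalar
product of $L^2=L^2(D,\C)$, the latter being linear in its first argument, and
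$S$ for the unit sphere. The Dirichlet operator $A:=-\Delta+V$ has eigenvalues
$\lambda_1<\lambda_2\le\dots$ and a real orthonormal eigenbasis $(\phi_l)$. We
set $\phi:=\phi_1$ and $\CC:=\{c\phi\,;\,|c|=1\}$, and $P$ is the orthogonal
projection onto $\phi^\perp$. The Lebesgue measure of a set $\NN$ is $|\NN|$,
and $p':=p/(p-1)$.

Given $\alpha,\beta\in L^2_{loc}([0,+\infty),\R)$, let $\psi_\omega$ be the
solution of \eqref{syst} with
\begin{equation}\label{defu}
u(t)=\alpha(t)+\beta(t)\sin(\omega t).
\end{equation}
The corresponding averaged system is
\begin{equation}\label{av}
i\partial_t\psiav=A\psiav+\alpha Q_1\psiav
+\Big(\alpha^2+\frac{\beta^2}{2}\Big)Q_2\psiav,\qquad \psiav(0)=\psi^0 .
\end{equation}
In \cite{Mo}, where $\omega$ is written $1/\varepsilon$, Morancey chooses
$\alpha$ and $\beta$ so that $\psiav$ tends to $\CC$, and proves that
$\psi_\omega-\psiav\to0$ on bounded time intervals as $\omega\to+\infty$. He
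asks whether the approximation holds on $[0,+\infty)$, as his simulations
suggest. The particle would then stay near the ground state for ever.

The size of the terms neglected in \eqref{av} is measured by
\[
\rho(t):=|\beta(t)|\,\big(1+|\alpha(t)|+|\beta(t)|\big),
\]
which is comparable to $|\beta|$ when $\alpha$ and $\beta$ are bounded. Our main
result requires only an integrability condition on $\rho$.

\begin{theo}\label{th_main}
Assume that $\rho\in L^p(0,+\infty)$ for some $p\in(1,3/2]$.
\begin{enumerate}[i)]
\item There is $C_p$, depending only on $p$, such that for all $\psi^0\in S$ and
$\delta>0$,
\[
\Big|\Big\{\omega\,;\ \sup_{t\ge0}\|\psi_\omega(t)-\psiav(t)\|>\delta\Big\}\Big|
\le C_p\Big(\frac{(\|Q_1\|_{L^\infty}+\|Q_2\|_{L^\infty})\|\rho\|_{L^p}}{\delta}
\Big)^{p'} .
\]
\item For every $\eta>0$ there is $\NN\subset\R$ with $|\NN|\le\eta$ such that,
for all $\psi^0\in S$,
\[
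\lim_{\omega\to+\infty,\ \omega\notin\NN}\ \sup_{t\ge0}
\|\psi_\omega(t)-\psiav(t)\|=0 .
\]
\item For almost every $\omega$ and all $\psi^0\in S$, the error
$\|\psi_\omega(t)-\psiav(t)\|$ has a limit as $t\to+\infty$.
\end{enumerate}
\end{theo}

For finite dimensional systems, the methods of Christ and Kiselev
\cite{CK1,CK2} reach every $p<2$. For \eqref{syst}, the exponent $3/2$ in
Theorem \ref{th_main} cannot be increased.

\begin{theo}\label{th_opt}
Let $D=(-1,1)$ and $\beta(t)=(1+t)^{-2/3}$, and assume that $Q_1$ is not almost
everywhere constant. For $Q_2$ in a residual subset of $C^0(\overline D,\R)$ and
for every $\psi^0\in S$, there is a piecewise constant function $\alpha$ such
that $\rho\in L^p(0,+\infty)$ for all $p\in(3/2,2)$ and
\[
\liminf_{t\to+\infty}|\lag\psi_\omega(t),\psiav(t)\rag|^2\le\frac12
\qquad\text{for every }\omega>0 .
\]
\end{theo}

\begin{rmq}
The function $\alpha$ that we construct belongs to $L^q(0,+\infty)$ for
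$1\le q<2$, but it is made of short pulses of unbounded height. We do not claim
that $3/2$ is optimal in the smaller class of bounded $\alpha$ and smooth
coefficients.
\end{rmq}

We now come back to the controls of \cite{Mo}. Fix $\gamma,k>0$. For $f,g$ in
the domain $D(A)$ and $j\in\{1,2\}$, let
\[
\ell(f,g):=\gamma\lag APf,APg\rag+\lag Pf,Pg\rag,\qquad
I_j(f):=\im\ell(Q_jf,f),
\]
the $Q_j$ being now smooth. On $S$, $\ell(f,f)$ is the Lyapunov function of
\cite{BN,Mo}. We close the loop in \eqref{av} with the feedback law used in the
simulations of \cite[Section 5]{Mo},
\begin{equation}\label{feedback}
\alpha(t)=-kI_1(\psiav(t)),\qquad \beta(t)=\max\big(-I_2(\psiav(t)),0\big),
\end{equation}
and we apply the resulting field \eqref{defu} to \eqref{syst}. For $l\ge2$, set
$\omega_l:=\lambda_l-\lambda_1$ and $q_{j,l}:=\lag Q_j\phi,\phi_l\rag$. Let
$J_0:=\{l\ge2\,;\,q_{1,l}=0\}$ and $J_1:=\{l\ge2\,;\,q_{1,l}\ne0\}$.

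\begin{hypo}\label{hypo}
$D=(0,1)$, $V,Q_1,Q_2\in C^\infty([0,1],\R)$, and
\begin{enumerate}[i)]
\item $J_0$ is finite and $q_{2,l}\neq0$ for $l\in J_0$,
\item there is $c>0$ such that $|q_{1,l}|\ge c\,l^{-3}$ for $l\in J_1$.
\end{enumerate}
\end{hypo}

\begin{theo}\label{th_stab}
Assume Hypotheses \ref{hypo}. There are $\epsilon_0,C>0$ such that the following
holds for $\psi^0\in S\cap D(A^2)$ with $\|P\psi^0\|_{H^4}\le\epsilon_0$.
\begin{enumerate}[i)]
\item The solution of \eqref{av}, \eqref{feedback} is global and
\[
\|P\psiav(t)\|_{H^2}+|\alpha(t)|+\beta(t)\le\frac{C}{1+t},\qquad\forall t\ge0 .
\]
Hence Theorem \ref{th_main} applies and, with the set $\NN$ that it provides,
\[
\lim_{\omega\to+\infty,\ \omega\notin\NN}\ \limsup_{t\to+\infty}\
\dist_{L^2}(\psi_\omega(t),\CC)=0 .
\]
\item Assume moreover that $J_0=\{K\}$, that the $\omega_l$, $l\ge2$, are
rationally independent, and that
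$\psi^0=\sqrt{1-\epsilon^2}\,\phi+\epsilon\phi_K$ with $\epsilon>0$ small
enough. Then there is $\delta_0>0$ such that
\[
\limsup_{t\to+\infty}\ \dist_{L^2}(\psi_{\omega_j}(t),\CC)\ge\delta_0,
\qquad\forall j\in J_1 .
\]
\end{enumerate}
\end{theo}

Since $\omega_j\to+\infty$, the question of \cite{Mo} has in general a negative
answer for the feedback \eqref{feedback}. In the setting of
Theorem \ref{th_stab}, the answer becomes positive in $L^2$ once a set of
frequencies of small measure is removed.

\begin{rmq}\label{rmq_gen}
For smooth $Q$ and fixed $n$, integrations by parts give
\begin{equation}\label{l3}
|\lag Q\phi_n,\phi_l\rag|
=\frac{c_*}{l^3}\,\big|Q'(0)\phi_n'(0)-(-1)^lQ'(1)\phi_n'(1)\big|+o(l^{-3})
\end{equation}
with $c_*>0$ (compare \cite{BL}). Thus Hypotheses \ref{hypo} hold with
$J_0=\{K\}$ when $q_{2,K}\neq0$ and $Q_1$ is generic in the hyperplane
$q_{1,K}=0$. Rational independence holds for generic $V$. Indeed, each rational
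relation between eigenvalues is an analytic equation in $V$, and it is not
trivial because the functions $\sin^2(l\pi x)$ are linearly independent.
\end{rmq}

\subsection{A review of previous results}

Oscillating controls for quantum systems with a polarizability term were
proposed, in finite dimension, by Coron, Grigoriu, Lefter and Turinici
\cite{CGLT}. Morancey \cite{Mo} combined them with the Lyapunov method of
Nersesyan \cite{N} and of Beauchard and Nersesyan \cite{BN}, which gives weak
$H^2$ convergence without a rate. The controllability of \eqref{syst} was then
studied by Boussa\"id, Caponigro and Chambrion \cite{BCC} and by Morancey and
Nersesyan \cite{MN1}. Their controls act during a finite time.

Classical averaging theorems on unbounded time intervals rely on attraction or
hyperbolicity \cite{SVM,HL}. This is not available here: once $\alpha$ and
$\beta$ are fixed, both \eqref{syst} and \eqref{av} are unitary, so errors are
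never damped. The averaging results of \cite{AAHM,Ch} for Schr\"odinger
equations concern finite horizons. KAM methods give results for all times, as in
the work of Franzoi and Maspero \cite{FM} on the Klein--Gordon equation with
fast driving. They need a periodic or quasi-periodic field and precise spectral
information.

Treating the frequency as a Fourier variable is a standard idea for one
dimensional operators with slowly decaying potentials. Christ and Kiselev
\cite{CK1,CK2} proved in this way maximal estimates for finite dimensional
systems with $L^p$ coefficients, $p<2$; see also \cite{OSTTW}. We use their
dyadic splitting. Their multilinear estimates depend on the dimension, because
the Hausdorff--Young inequality fails in operator norm. Denisov \cite{D} studied
related infinite dimensional evolutions for almost every value of a parameter.

The closest earlier result comes from quantum sensing. Allen, Machado, Chuang,
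Huang and Choi \cite{AMCHC} showed that detecting a weak field of constant
amplitude $b$, whose frequency is unknown in a band of unit width, takes a time
at least of order $b^{-3/2}$. They also showed that Grover's search algorithm
attains this bound up to logarithms. The exponent $3/2$ is theirs, and it
suggested both Theorem \ref{th_main} and Theorem \ref{th_opt}. In our setting,
the hybrid argument behind such bounds (see \cite{BBBV}) cuts time into
intervals $I_n$ with $\int_{I_n}\rho=1$ and leads to
$\sum_n\|\rho\|_{L^2(I_n)}$. This sum is comparable to $\int\rho^{3/2}$ when
$\rho$ is roughly constant on each $I_n$, but in general no Lebesgue norm of
$\rho$ with exponent $p>1$ controls it. We use a different argument, which
covers every $L^{3/2}$ envelope. Our basic counterexample is also different. It
is an explicit autonomous model, and it reaches the critical decay $t^{-2/3}$
with no logarithmic loss. To realize it within \eqref{syst}, we use the small
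time phase and transport operations of Duca and Nersesyan \cite{DN} and of
Beauchard and Pozzoli \cite{BP1,BP2}.

\subsection{Structure of this article}

Section \ref{sect_max} proves a maximal inequality in an arbitrary Hilbert
space. Theorem \ref{th_main} is deduced from it in Section \ref{sect_avg}.
Section \ref{sect_opt} shows that the inequality fails for $p>3/2$ and proves
Theorem \ref{th_opt}. The feedback \eqref{feedback} is studied in Section
\ref{sect_stab}.

\section{A maximal inequality for unitary propagators}\label{sect_max}

\subsection{Abstract setting}

Let $\HH$ be a separable Hilbert space and $r\ge1$ an integer. In this section,
$m$ ranges over the integers with $1\le|m|\le r$. For $t\ge0$, let $B_m(t)$ be
bounded operators on $\HH$ such that $B_{-m}=B_m^*$ and $t\mapsto B_m(t)y$ is
Borel for every $y$. We assume that $b(t):=\max_m\|B_m(t)\|$ is locally
integrable, and we set $b=0$ on $(-\infty,0)$. Let $U_\omega(t,s)$ be the
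unitary propagator of
\begin{equation}\label{abs}
i\dot y=\sum_m e^{im\omega t}B_m(t)y .
\end{equation}

\begin{theo}\label{th_max}
Let $1<p\le3/2$. There is $C=C(p,r)$ such that for every unit vector
$y^0\in\HH$ and every $\delta>0$,
\begin{equation}\label{maxineq}
\Big|\Big\{\omega\in\R\,;\ \sup_{0\le s\le t}\|U_\omega(t,s)y^0-y^0\|>\delta
\Big\}\Big|\le C\Big(\frac{\|b\|_{L^p}}{\delta}\Big)^{p'} .
\end{equation}
\end{theo}

\subsection{Estimate at a fixed time}

The core of the proof is the following proposition.

\begin{prop}\label{prop_fixed}
Assume that $b$ is bounded and vanishes outside $[0,T]$. Then, for $\|y^0\|=1$
and with $C$ depending only on $r$,
\[
\int_\R\|U_\omega(T,0)y^0-y^0\|^2\,\md\omega
\le C\big(\|b\|_{L^{3/2}}\|b\|_{L^3}+\|b\|_{L^{3/2}}^3\big).
\]
\end{prop}

We work in the variable $\tau$ dual to $\omega$. At time $t$, equation
\eqref{abs} couples $\tau$ with $\tau-mt$. So, for each $m$, a given pair of
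points interacts at one time only. The fourth step below turns this observation
into an estimate.

\begin{proof}
\textit{First step: Fourier representation.} For $(t,\tau)\in[0,T]\times\R$,
consider
\begin{equation}\label{zeta}
\zeta(t,\tau)=-i\sum_m\frac{\mathbf 1_{\{0<\tau/m\le t\}}}{|m|}
B_m\Big(\frac{\tau}{m}\Big)y^0
-i\sum_m\int_0^tB_m(s)\zeta(s,\tau-ms)\,\md s .
\end{equation}
The Picard iterates converge uniformly, and also in $L^1(\R_\tau,\HH)$ uniformly
in $t$. This defines a bounded Borel solution $\zeta$. Multiplying \eqref{zeta}
by $e^{i\omega\tau}$ and integrating in $\tau$, we see that
$y^0+\int e^{i\omega\tau}\zeta(t,\tau)\,\md\tau$ solves \eqref{abs}. Hence
\begin{equation}\label{fourier}
U_\omega(t,0)y^0-y^0=\int_\R e^{i\omega\tau}\zeta(t,\tau)\,\md\tau .
\end{equation}

Let $f(t,\tau):=\|\zeta(t,\tau)\|$. For fixed $\tau$, the function
$f(\cdot,\tau)$ vanishes at $0$. It has jumps of size at most $b(\tau/m)$ at the
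times $\tau/m$. Between these times it is Lipschitz, with
\begin{equation}\label{df}
|\partial_tf(t,\tau)|\le b(t)\sum_mf(t,\tau-mt).
\end{equation}
Let $\mu_\tau$ be the total variation measure of $t\mapsto f(t,\tau)^3$, and set
\[
F(\tau):=\sup_{t}f(t,\tau),\qquad M:=\sup_t\int_\R f(t,\tau)^2\,\md\tau,\qquad
\VV:=\int_\R\mu_\tau([0,T])\,\md\tau .
\]
Both $M$ and $\VV$ are finite, by \eqref{df} and the bounds on $\zeta$.
Moreover $\|F\|_{L^3}\le\VV^{1/3}$. By \eqref{fourier} and Plancherel's theorem,
it suffices to estimate $M$.

\medskip
\textit{Second step: use of self-adjointness.} The value $f(t,\tau)^2$ is the
sum of the jumps of $f(\cdot,\tau)^2$ on $[0,t]$ and of
\[
2\int_0^t\im\sum_m\lag B_m(s)\zeta(s,\tau-ms),\zeta(s,\tau)\rag\,\md s .
\]
This last term has zero integral in $\tau$, because
$g\mapsto\sum_mB_m(s)g(\cdot-ms)$ is self-adjoint on $L^2(\R,\HH)$. The jump at
time $\tau/m$ is at most $2F(\tau)b(\tau/m)$. H\"older's inequality gives
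\begin{equation}\label{estM}
M\le C\|b\|_{L^{3/2}}\VV^{1/3}.
\end{equation}

\medskip
\textit{Third step: the cubic variation.} The jump of $f(\cdot,\tau)^3$ at time
$\tau/m$ has size at most $3F(\tau)^2b(\tau/m)$. With \eqref{df}, this yields
\begin{equation}\label{estV}
\VV\le C\|b\|_{L^3}\VV^{2/3}+3\|b\|_{L^{3/2}}\sum_m\|\Sigma_m\|_{L^3(0,T)},
\end{equation}
where
\[
\Sigma_m(t):=\int_\R f(t,\tau)^2f(t,\tau-mt)\,\md\tau .
\]

\medskip
\textit{Fourth step: we prove that}
\begin{equation}\label{estS}
\|\Sigma_m\|_{L^3(0,T)}\le2M\VV^{1/3}.
\end{equation}
For $x,y\ge0$, let $\Psi(x,y):=x^2y^2\min(x,y)$. Then
\[
x^2y\le\max(x,y)^2\min(x,y)=\Psi(x,y)^{1/3}\max(x,y)^{4/3}.
\]
By H\"older's inequality,
\[
\Sigma_m(t)^3\le(2M)^2\int_\R\Psi\big(f(t,\tau),f(t,\tau-mt)\big)\,\md\tau .
\]
We integrate in $t$ and, for fixed $\tau$, we take $\sigma=\tau-mt$ as a new
variable. Since $|m|\ge1$,
\begin{equation}\label{pairs}
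\int_0^T\Sigma_m(t)^3\,\md t\le4M^2\iint_{\R^2}\sup_{t}
\Psi\big(f(t,\tau),f(t,\sigma)\big)\,\md\tau\,\md\sigma .
\end{equation}
The derivative $\partial_x\Psi$ equals $3x^2y^2$ for $x<y$ and $2xy^3$ for
$x>y$. In both cases $0\le\partial_x\Psi\le3x^2y^2$. Hence
\[
|\Psi(\tilde x,y)-\Psi(x,y)|\le y^2|\tilde x^3-x^3|,
\]
and the symmetric inequality holds in the second variable. For almost every
$(\tau,\sigma)$, the functions $f(\cdot,\tau)$ and $f(\cdot,\sigma)$ have no
common jump. Bounding the supremum by the total variation, we get
\[
\sup_t\Psi\big(f(t,\tau),f(t,\sigma)\big)\le
\int_{[0,T]}f(t,\sigma)^2\,\md\mu_\tau(t)
+\int_{[0,T]}f(t,\tau)^2\,\md\mu_\sigma(t).
\]
Integrating the first term in $\sigma$ and then in $\tau$ gives at most $M\VV$.
The second term is symmetric. So the right-hand side of \eqref{pairs} is at most
$8M^3\VV$, which is \eqref{estS}.

\medskip
\textit{Fifth step: conclusion.} Inserting \eqref{estS} and then \eqref{estM} in
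\eqref{estV}, we obtain
$\VV\le C(\|b\|_{L^3}+\|b\|_{L^{3/2}}^2)\VV^{2/3}$. As $\VV$ is finite,
\[
\VV^{1/3}\le C\big(\|b\|_{L^3}+\|b\|_{L^{3/2}}^2\big),
\]
and \eqref{estM} ends the proof.
\end{proof}

\subsection{Supremum in time}

\begin{proof}[Proof of Theorem \ref{th_max}]
We may assume that $b\in L^p$ and $\delta<2$. For $I=[s,t]$, let
$d_\omega(I):=\|U_\omega(t,s)y^0-y^0\|$.

\medskip
\textit{First step: a single interval.} We prove that
\begin{equation}\label{weak}
|\{\omega\,;\,d_\omega(I)>\delta\}|\le C\big(\|b\|_{L^p(I)}/\delta\big)^{p'} .
\end{equation}
We may assume that $\int_Ib^p>0$. Define $h>0$ by
$h^{1-p}\int_Ib^p=\delta/(4r)$. Replace all the $B_m(t)$ by $0$ when $t\notin I$
or $b(t)>h$, and call $\tilde b$ the new amplitude. By Duhamel's formula and
unitarity, $U_\omega(t,s)$ changes in norm by at most
\[
2r\int_{I\cap\{b>h\}}b\le\frac\delta2 .
\]
Moreover $\int\tilde b^{3/2}\le\delta h^{1/2}$ and $\int\tilde b^3\le\delta h^2$.
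For the modified system, the right-hand side in Proposition \ref{prop_fixed} is
thus at most $C(\delta h+\delta^2h)\le C\delta h$. By Chebyshev's inequality,
the measure in \eqref{weak} is at most $Ch/\delta$. This is \eqref{weak}.

\medskip
\textit{Second step: dyadic splitting.} If $I$ and $I'$ are adjacent intervals,
unitarity gives
\begin{equation}\label{subadd}
d_\omega(I\cup I')\le d_\omega(I)+d_\omega(I').
\end{equation}
Fix $T>0$. As in \cite{CK1}, take nested partitions $\mathcal D_n$ of $[0,T]$
into $2^n$ intervals on which $b^p$ has the same integral. Let $I\subset[0,T]$
and $N\ge0$. The union of the intervals of $\mathcal D_N$ contained in $I$ can
be split into intervals of $\mathcal D_0,\dots,\mathcal D_N$, with at most two
from each partition. The integral of $b$ over the rest of $I$ tends to $0$ as
$N\to\infty$. Hence, by \eqref{subadd},
\[
\sup_{I\subset[0,T]}d_\omega(I)\le2\sum_{n\ge0}\max_{I\in\mathcal D_n}d_\omega(I).
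\]
If the left-hand side exceeds $\delta$, then $d_\omega(I)>\delta/(4(n+1)^2)$ for
some $n$ and some $I\in\mathcal D_n$. By \eqref{weak}, this happens on a set of
measure at most
\[
C\big(\|b\|_{L^p}/\delta\big)^{p'}\sum_{n\ge0}2^{n(1-p'/p)}(n+1)^{2p'} .
\]
The series converges because $p'>p$. We conclude by letting $T\to+\infty$.
\end{proof}

\section{Approximation by averaging on the half-line}\label{sect_avg}

Let $U_{av}(t)$ be the unitary propagator of the linear equation \eqref{av}, so
that $\psiav(t)=U_{av}(t)\psi^0$. The function
$y_\omega(t):=U_{av}(t)^*\psi_\omega(t)$ solves
\begin{equation}\label{inter}
i\dot y_\omega=U_{av}^*\Big[\beta\sin(\omega t)(Q_1+2\alpha Q_2)
-\frac{\beta^2}{2}\cos(2\omega t)Q_2\Big]U_{av}\,y_\omega .
\end{equation}
This is \eqref{abs} with $r=2$ and
$b\le(\|Q_1\|_{L^\infty}+\|Q_2\|_{L^\infty})\rho$. Moreover
\begin{equation}\label{error}
\|\psi_\omega(t)-\psiav(t)\|=\|U_\omega(t,0)\psi^0-\psi^0\|
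=\|\psi^0-U_\omega(t,0)^*\psi^0\| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th_main}]
Statement \textit{i)} follows from \eqref{error} and Theorem \ref{th_max}.

\emph{Proof of ii).} Let $(y_j)_{j\ge1}$ be dense in $S$. We apply Theorem
\ref{th_max} to the operators $B_m\mathbf 1_{[T,+\infty)}$ with $T$ large. For
each $n\ge1$, this gives a time $T_n$ and a set $\NN_n$ with
$|\NN_n|\le\eta2^{-n}$ such that
\begin{equation}\label{tail}
\|U_\omega(t,s)y_j-y_j\|\le\frac1n\qquad
\text{for }\omega\notin\NN_n,\quad j\le n,\quad T_n\le s\le t .
\end{equation}
Let $\NN:=\bigcup_n\NN_n$. Gr\"onwall's lemma gives
\[
\sup_{t\le T_n}\|U_\omega(t,0)y_j-y_j\|\le e^{4\int_0^{T_n}b}\,
\sup_{t\le T_n}\Big\|\sum_m\int_0^te^{im\omega s}B_m(s)y_j\,\md s\Big\| .
\]
The right-hand side tends to $0$ as $\omega\to+\infty$, by the Riemann--Lebesgue
lemma and equicontinuity in $t$. Together with \eqref{subadd} and \eqref{tail},
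this proves \textit{ii)} for $\psi^0=y_j$. The general case follows by density
and unitarity.

\emph{Proof of iii).} We have
$\|U_\omega(t,0)^*y-U_\omega(s,0)^*y\|=\|y-U_\omega(t,s)y\|$. By \eqref{tail},
$U_\omega(t,0)^*$ converges strongly as $t\to+\infty$ when $\omega\notin\NN$.
Since $\eta$ is arbitrary, this holds for almost every $\omega$, and
\eqref{error} gives the result.
\end{proof}

\begin{rmq}
If $\rho\in L^1$, then \eqref{tail} holds for all $\omega$ and no frequency has
to be excluded. Theorem \ref{th_stab} shows that this is no longer true when
$\rho=O(1/t)$.
\end{rmq}

\section{Optimality of the exponent}\label{sect_opt}

Throughout this section, $\beta(t)=(1+t)^{-2/3}$.

\subsection{An autonomous model}

\begin{prop}\label{prop_model}
Let $\epsilon>0$. On a separable infinite dimensional Hilbert space, there are
self-adjoint operators $\mathsf H$ and $\mathsf B$, with
$\|\mathsf B\|\le4\epsilon$, and a unit vector $y^0\in\ker\mathsf H$ with the
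following property. For every $\omega>0$, every solution of norm one of
\begin{equation}\label{model}
i\dot y=\big(\mathsf H+\beta(t)\sin(\omega t)\mathsf B\big)y
\end{equation}
satisfies $\liminf_{t\to+\infty}|\lag y(t),y^0\rag|^2\le1/2$.
\end{prop}

Taking $r=1$ and
$B_{\pm1}(t)=\pm\frac{\beta(t)}{2i}e^{it\mathsf H}\mathsf Be^{-it\mathsf H}$, we
see that \eqref{maxineq} is false for every $p>3/2$.

\begin{proof}
Let $\HH:=\C^2\oplus L^2((0,+\infty),\C^3)$, with elements $y=(c_0,c,v)$. Let
$(e_1,e_2,e_3)$ be the canonical basis of $\R^3$. The dot and cross products are
extended bilinearly to $\C^3$. With $\kappa:=\epsilon\beta$, consider
\[
\left\{
\begin{aligned}
&\dot c_0=0,\qquad
\dot c=-2\kappa\sin(\omega t)\int_0^{+\infty}e^{-\nu}\,e_1\cdot v(t,\nu)\,\md\nu,\\
&\partial_tv=\nu\,e_3\times v
+2\kappa\sin(\omega t)\big(e_1\times v+c\,e^{-\nu}e_1\big).
\end{aligned}
\right.
\]
This is a family of Bloch equations coupled to the single mode $c$. It has the
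form \eqref{model} with $\|\mathsf B\|\le4\epsilon$, and
$y^0:=(1,1,0)/\sqrt2$ belongs to $\ker\mathsf H$.

After multiplying the solution by a phase, we may assume that $c_0\ge0$. Then
$|\lag y,y^0\rag|^2\le\frac12+c_0\re c$. It is therefore enough to prove that
$\liminf\re c(t)\le0$. Assume on the contrary that $\re c(t)\ge\delta>0$ for all
large $t$.

We fix $L>1$ and let $T\to+\infty$. We consider
\[
t\in[T,LT],\qquad\nu=\omega+\epsilon T^{-2/3}x,\qquad x\in[0,1].
\]
The error terms below are uniform in $t$ and $x$. They may depend on $L$,
$\epsilon$ and $\omega$.

\medskip
\textit{First step: a solution of the Bloch equation.} Let $\mathcal R(\theta)$
be the rotation of angle $\theta$ around $e_3$, and set
\[
a(t):=(\sin2\omega t,\cos2\omega t,0),\qquad
\Omega(t):=(\nu-\omega)e_3-\kappa(t)e_2,\qquad\mu:=\Omega/|\Omega| .
\]
Let $N$ solve $\dot N=(\Omega+\kappa a)\times N$ with $N(T)=\mu(T)$. Since
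\begin{equation}\label{rot}
2\sin(\omega t)\mathcal R(-\omega t)e_1=a(t)-e_2,
\end{equation}
the real unit vector $n:=\mathcal R(\omega t)N$ solves
$\dot n=(\nu e_3+2\kappa\sin(\omega t)e_1)\times n$. We claim that
\begin{equation}\label{adiab}
N=\mu+O(T^{-1/6}).
\end{equation}
Both $\kappa$ and $|\Omega|$ are of order $T^{-2/3}$, and $\dot\mu=O(T^{-1})$.
The vector $q:=\mu\times\dot\mu/|\Omega|$ satisfies $q\times\Omega=\dot\mu$,
$q=O(T^{-1/3})$ and $\dot q=O(T^{-4/3})$. We compute
\[
\frac{\md}{\md t}\big[N\cdot(\mu-q)\big]
=a\cdot\big[\kappa N\times(\mu-q)\big]-N\cdot\dot q .
\]
The vector $\kappa N\times(\mu-q)$ is $O(T^{-2/3})$, its derivative is
$O(T^{-4/3})$, and $a$ has a bounded primitive. An integration by parts gives
$N\cdot\mu=1+O(T^{-1/3})$, which proves \eqref{adiab}.

\medskip
\textit{Second step: growth of $v$.} By the equations for $n$ and $v$, and by
\eqref{rot},
\[
\partial_t(n\cdot v)=e^{-\nu}c\,\kappa\,N\cdot(a-e_2).
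\]
Moreover $\kappa\,\mu\cdot(a-e_2)=\kappa^2(1-\cos2\omega t)/|\Omega|$ is
nonnegative. We integrate over $[T,LT]$, take real parts and use \eqref{adiab}.
For almost every $\nu$ in our range,
\begin{align*}
|v(T,\nu)|+|v(LT,\nu)|
&\ge e^{-\nu}\Big(\delta\int_T^{LT}\frac{\kappa^2}{|\Omega|}
(1-\cos2\omega t)\,\md t-O(T^{1/6})\Big)\\
&=e^{-\omega}\epsilon\,T^{1/3}\big(\delta\,G_L(x)+o(1)\big),
\end{align*}
where
\[
G_L(x):=\int_1^L\frac{s^{-4/3}}{\sqrt{x^2+s^{-4/3}}}\,\md s .
\]
We square and integrate with respect to $\md\nu=\epsilon T^{-2/3}\md x$. Since
$\|v(t)\|\le1$, the limit $T\to+\infty$ gives
\[
e^{-2\omega}\epsilon^3\delta^2\int_0^1G_L(x)^2\,\md x\le4,\qquad\forall L>1 .
\]
By monotone convergence, $G_\infty\in L^2(0,1)$. But the range
$s\ge x^{-3/2}$ alone gives $G_\infty(x)\ge3/\sqrt{2x}$. This is a
contradiction.
\end{proof}

\subsection{Small time action of the polarizability term}

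From now on $D=(-1,1)$. We use the following theorem of Morancey and Nersesyan
\cite{MN2}. On a bounded interval with Dirichlet conditions, there is a real
$\mu\in H^4$ such that any finite orthonormal family in $D(\Delta^2)$ is sent to
any other one of the same size by $i\partial_t\psi=(-\Delta+v(t)\mu)\psi$, for
some time and some real $v\in L^2$. By Trotter's formula, it follows that
\begin{equation}\label{MN}
\begin{array}{c}
\text{finite products of operators $e^{is\Delta}$, $s\ge0$, and of unimodular}\\
\text{multipliers are strongly dense in the unitary group.}
\end{array}
\end{equation}

\begin{lemme}\label{lem_fast}
For $Q_2$ in a residual subset of $C^0(\overline D,\R)$, the following holds.
Let $G$ be a unitary operator on $L^2$, $F\subset L^2$ a finite set and
$\eta\in(0,1)$. There are $\tau\le\eta$ and a step function $\alpha$ on
$[0,\tau]$, with $\int_0^\tau(|\alpha|+|\alpha|^{2-\eta})\le\eta$, such that the
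propagator of \eqref{syst} at time $\tau$ with $u=\alpha$ is within $\eta$ of
$G$ on $F$.
\end{lemme}

\begin{proof}
\textit{First step: phases.} For $\varphi\in C^0(\overline D,\R)$ and
$\sigma>0$, consider the set of $Q_2$ such that
$\|e^{-isQ_2}-e^{i\varphi}\|<\sigma$ for some $s>0$. It is open. It is also
dense. Indeed, for $s$ large, a given continuous function is uniformly close to
a continuous $\tilde Q$ with values in $2\pi\Z/s$ outside a set of measure less
than $\sigma^2/4$, and we can take $Q_2=\tilde Q-\varphi/s$. We intersect these
sets over rational $\sigma$ and a countable dense set of $\varphi$. For $Q_2$ in
this residual set, every unimodular multiplier is a strong limit of operators
$e^{-isQ_2}$ with $s>0$.

For $\alpha=\sqrt{s/\tau}$ and $\tau\to0$, the operator
$e^{-i\tau(A+\alpha Q_1+\alpha^2Q_2)}$ converges strongly to $e^{-isQ_2}$, and
$\tau\alpha^q\to0$ for $q<2$. Let $\GG_\eta$ be the strong closure of the set of
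finite products of unimodular multipliers and of operators $e^{-i\tau_jA}$, with
$\tau_j\ge0$ and $\sum\tau_j\le\eta$. It remains to prove that every unitary
operator belongs to $\GG_\eta$, for every $\eta>0$. Note that
$\GG_\eta\GG_{\eta'}\subset\GG_{\eta+\eta'}$. By Trotter's formula,
$e^{-i\tau(-\Delta+W)}\in\GG_\tau$ for every bounded real potential $W$.

\medskip
\textit{Second step: transport.} This step follows \cite{BP1}. Let
$f\in C_c^\infty(D,\R)$ and let $\varphi$ be a primitive of $f/2$. On
$C_c^\infty(D)$,
\[
e^{-i\varphi/\tau}\,\tau\big(-\Delta-(\varphi')^2/\tau^2\big)\,e^{i\varphi/\tau}
=-\tau\Delta-i(f\partial_x+f'/2).
\]
The operator $-i(f\partial_x+f'/2)$ is essentially self-adjoint on
$C_c^\infty(D)$. Letting $\tau\to0$, we find that every $\GG_\eta$ contains the
unitary push-forward $T_f$ by the time one flow of $f$.

\medskip
\textit{Third step: acceleration of time.} We use a dilation, as in \cite{BP2}.
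Let $D'=(-a,a)$ with $0<a<1$, and let $\Delta_{D'}$ be its Dirichlet Laplacian.
Call a unitary operator on $L^2(D')$ \emph{fast} if, for every $\eta>0$, it is a
pointwise limit on $L^2(D')$ of elements of $\GG_\eta$. Unimodular multipliers
are fast. Products and unitary strong limits of fast operators are fast.

Let $s\ge0$ and $\theta\in(0,1)$, and choose $f$ equal to $x\log\theta$ on $D'$.
Then $T_f$ acts on $L^2(D')$ as the unitary dilation onto $L^2(\theta D')$. Let
$W_\Lambda:=\Lambda\mathbf 1_{D\setminus\theta D'}$. By monotone convergence of
quadratic forms \cite{S}, $e^{-it(-\Delta+W_\Lambda)}$ converges pointwise on
$L^2(\theta D')$ to $e^{it\Delta_{\theta D'}}$ as $\Lambda\to+\infty$. Hence
\[
T_{-f}\,e^{-i\theta^2s(-\Delta+W_\Lambda)}\,T_f\longrightarrow e^{is\Delta_{D'}}
\qquad\text{pointwise on }L^2(D').
\]
As $\theta^2s$ is arbitrarily small, $e^{is\Delta_{D'}}$ is fast. By \eqref{MN},
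every unitary operator on $L^2(D')$ is fast. Finally, when $a$ is close to $1$,
a finite orthonormal family of $L^2$ and its image by $G$ are both close to
orthonormal families of $L^2(D')$. Thus $G\in\GG_\eta$.
\end{proof}

\subsection{Construction of the control}

\begin{proof}[Proof of Theorem \ref{th_opt}]
Let $Q_2$ be as in Lemma \ref{lem_fast}. Choose $\bar q\in\R$ and $\epsilon>0$
such that the sets $\{Q_1\ge\bar q+4\epsilon\}$ and $\{Q_1\le\bar q-4\epsilon\}$
have positive measure. We identify the space of Proposition \ref{prop_model}
with $L^2$, in such a way that $y^0=\psi^0$. Set
\[
Z(t):=\bar q+e^{it\mathsf H}\mathsf Be^{-it\mathsf H},
\]
and let $\tilde U_\omega$ be the propagator of $i\dot y=\beta\sin(\omega t)Zy$.
The solutions of this equation are those of \eqref{model}, multiplied by
$e^{it\mathsf H}$ and by a phase. So they also satisfy the conclusion of
Proposition \ref{prop_model}.

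We construct $\alpha$ by induction. Assume that it is defined on $[0,n]$. For
uniformly bounded operator valued functions on $[n,n+1]$, we write
$Z_j\rightharpoonup Z$ if
\[
\sup_{t\in[n,n+1]}\Big\|\int_n^t(Z_j-Z)(s)y\,\md s\Big\|\longrightarrow0,
\qquad\forall y\in L^2 .
\]
This convergence is metrizable on bounded sets, so approximations can be
composed.

\medskip
\textit{First step: $Z$ is a limit of functions $G(t)^*Q_1G(t)$, where $G$ is a
step function with unitary values.} Fix $t$ and a finite dimensional subspace
$F$. The compression of $Z(t)$ to $F$ has eigenvalues
$z_i\in[\bar q-4\epsilon,\bar q+4\epsilon]$. By the choice of $\bar q$ and
$\epsilon$, there are $f_i\in S$, supported in disjoint sets, with
$\lag Q_1f_i,f_i\rag=z_i$. If a unitary operator $G$ maps the eigenvectors to
the $f_i$, then $G^*Q_1G$ and $Z(t)$ have the same compression to $F$.

Thus $Z(t)$ is in the weak closure of $\{G^*Q_1G\,;\,G\text{ unitary}\}$, and
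hence in the strong closure of its convex hull. Since $Z$ is strongly
continuous, it is a limit of step functions with values in this convex hull. A
convex combination is in turn a limit, in the sense of $\rightharpoonup$, of
functions that switch rapidly between its terms.

\medskip
\textit{Second step: $Z$ is a limit of functions $U_{av}^*Q_1U_{av}$, with step
functions $\alpha$ such that}
\begin{equation}\label{alphan}
\int_n^{n+1}\big(|\alpha|+|\alpha|^{2-1/(n+1)}\big)\le2^{-n}.
\end{equation}
Let $G(t)$ be a unitary step function and $F\subset L^2$ a finite set. Take a
fine subdivision $(t_i)$ of $[n,n+1]$ containing the jumps of $G$. At each time
$t_i$, apply Lemma \ref{lem_fast} to the operator $G(t_i^+)U_{av}(t_i)^*$ and
the set $U_{av}(t_i)F$, with $\eta$ very small. Then keep $\alpha=0$ until
$t_{i+1}$. On $[t_i,t_{i+1}]$, the term $\beta^2Q_2/2$ changes the propagator by
$O(t_{i+1}-t_i)$ in norm. On the finite set $\bigcup_tG(t)F$, the operator
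$e^{-isA}$ is close to the identity for small $s$.

We obtain in this way controls satisfying \eqref{alphan} for which
$U_{av}(t)\to G(t)$ strongly, for almost every $t$. As the limit is unitary, the
adjoints converge as well. So $U_{av}^*Q_1U_{av}\rightharpoonup G^*Q_1G$.

\medskip
\textit{Third step: conclusion.} Let
$\tilde y_\omega(t):=\tilde U_\omega(t,n)y_\omega(n)$. The functions
$\beta\sin(\omega t)\tilde y_\omega$, for $0\le\omega\le n$, form a compact
subset of $C^0([n,n+1],L^2)$, which does not depend on the choice of $\alpha$ on
$[n,n+1]$. Approximating them by step functions, we see from the second step
that
\[
\int_n^t\beta\sin(\omega s)\big(U_{av}^*Q_1U_{av}-Z\big)\tilde y_\omega\,\md s
\]
can be made arbitrarily small, uniformly in $t\in[n,n+1]$ and
$\omega\in[0,n]$. By \eqref{inter} and Gr\"onwall's lemma, we can choose
$\alpha$ so that \eqref{alphan} holds and, for these $t$ and $\omega$,
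\[
\|y_\omega(t)-\tilde U_\omega(t,n)y_\omega(n)\|
\le2^{-n}+C\int_n^{n+1}(|\alpha|+\beta^2),
\]
with $C$ independent of $n$. This completes the induction.

The right-hand side is summable in $n$. Hence, for every $\omega>0$,
$\tilde U_\omega(t,0)^*y_\omega(t)$ converges to some $y_\infty\in S$, and
\[
\lag\psi_\omega(t),\psiav(t)\rag=\lag y_\omega(t),y^0\rag
=\lag\tilde U_\omega(t,0)y_\infty,y^0\rag+o(1).
\]
Proposition \ref{prop_model} gives the announced inequality. By \eqref{alphan},
$\alpha\in L^q$ for $1\le q<2$, so $\rho\in L^p$ for $3/2<p<2$.
\end{proof}

\section{Approximate stabilization}\label{sect_stab}

In this section Hypotheses \ref{hypo} hold. We multiply $\psiav$ and
$\psi_\omega$ by $e^{i\lambda_1t}$. This replaces $A$ by $A_0:=A-\lambda_1$ in
the equations and leaves the feedback unchanged. We set
\[
x_l:=\lag\psiav,\phi_l\rag,\qquad E:=\ell(\psiav,\psiav),\qquad
I_j:=I_j(\psiav),\qquad\sigma:=\alpha^2+\beta^2/2 .
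\]
Then $E$ is comparable to $\|P\psiav\|_{H^2}^2$, and $|I_j|\le C\sqrt E$ when
$E\le1$.

\subsection{Decay rate for the averaged system}

\begin{proof}[Proof of Theorem \ref{th_stab} i)]
The functions $\alpha$ and $\sigma$ are $C^1$ functions of $\psiav\in D(A)$,
Lipschitz on bounded sets. By the regularity theorem for semilinear equations
\cite[Section 6.1]{P}, the maximal solution is continuous with values in
$D(A^2)$ and $C^1$ with values in $D(A)$. Its derivative
$\chi:=\partial_t\psiav$ is a mild solution in $D(A)$ of
\begin{equation}\label{chi}
i\dot\chi=(A_0+\alpha Q_1+\sigma Q_2)\chi+(\dot\alpha Q_1+\dot\sigma Q_2)\psiav .
\end{equation}
Since $e^{-itA_0}$ preserves $\ell$, we have, as in \cite{Mo},
\begin{equation}\label{dE}
\dot E=2\alpha I_1+2\sigma I_2=-2kI_1^2(1-kI_2)-\beta^3\le-\alpha^2/k-\beta^3
\end{equation}
as long as $E$ is small. So, for small $\epsilon_0$, $E$ is nonincreasing and
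the solution is global. We may assume that $E(0)>0$.

\medskip
\textit{First step: a higher order energy.} Let $X:=\ell(\chi,\chi)+E$. By
\eqref{av}, $|\lag\chi,\phi\rag|\le C\sqrt E$, and therefore
\[
\|\chi\|_{H^2}^2+\sum_{l\ge2}l^8|x_l|^2\le CX,\qquad X(0)\le C\epsilon_0^2 .
\]
Write $\dot I_j=Y_j+R_j$ with $Y_j:=\im\ell(Q_j\psiav,\chi)=O(\sqrt X)$ and
$R_j:=\im\ell(Q_j\chi,\psiav)=O(\sqrt{EX})$. By \eqref{chi},
\[
\frac12\frac{\md}{\md t}\ell(\chi,\chi)
=\alpha I_1(\chi)+\sigma I_2(\chi)+2\alpha\dot\alpha Y_2
-k(Y_1+R_1)Y_1-\beta(Y_2+R_2)Y_2 .
\]
Since $-(Y+R)Y\le R^2/4$, we obtain
\begin{equation}\label{dX}
\dot X\le C(|\alpha|+E)X .
\end{equation}

\medskip
\textit{Second step: a lower bound for the dissipation.} Let $T_0$ be a large
fixed time. For $t\ge0$, set
\[
\Gamma:=E(t)-E(t+T_0),\qquad a(t)^2:=\sum_{l\in J_1}l^2|x_l(t)|^2,\qquad
a_0(t)^2:=\sum_{l\in J_0}|x_l(t)|^2 .
\]
By \eqref{dE} and Duhamel's formula, for $s\in[0,T_0]$,
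\begin{equation}\label{free}
\|\psiav(t+s)-e^{-isA_0}\psiav(t)\|_{H^2}\le C\big(\sqrt\Gamma+E(t)\big).
\end{equation}
It follows that
\begin{equation}\label{lin}
I_j(t+s)=L_j(s)+O\big(\sqrt\Gamma+E(t)\big),
\end{equation}
where
\[
L_j(s):=\im\sum_{l\ge2}(1+\gamma\lambda_l^2)\,q_{j,l}\,
x_1(t)\overline{x_l(t)}\,e^{i\omega_ls}.
\]
The frequencies $\pm\omega_l$ are uniformly separated. By Ingham's inequalities
\cite{I}, for $T_0$ large, the $L^2(0,T_0)$ norm of an exponential sum with
these frequencies is equivalent to the $\ell^2$ norm of its coefficients. By
\eqref{dE}, $\|I_1\|_{L^2(t,t+T_0)}\le C\sqrt\Gamma$. Using \eqref{lin} with
$j=1$ and Hypothesis \textit{ii)}, we get
\begin{equation}\label{obs1}
a(t)\le C\big(\sqrt\Gamma+E(t)\big).
\end{equation}
Let $L^0$ be the part of $L_2$ with $l\in J_0$. By \eqref{l3},
$\|L_2-L^0\|_{L^2(0,T_0)}\le Ca(t)$. Hence
\begin{equation}\label{obs2}
\|I_2(t+\cdot)-L^0\|_{L^2(0,T_0)}\le C\big(\sqrt\Gamma+E(t)\big).
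\end{equation}
By Hypothesis \textit{i)}, we have $|L^0|\le Ca_0$,
$|\int_0^{T_0}L^0|\le Ca_0$ and $\int_0^{T_0}(L^0)^2\ge cT_0a_0^2$, with
constants independent of $T_0$ large. Thus, for $T_0$ large enough,
$\int_0^{T_0}\max(-L^0,0)\ge a_0(t)$. Comparing with $\beta$ through
\eqref{obs2}, and using $\int_t^{t+T_0}\beta^3\le\Gamma$, we find
$a_0(t)\le C(\Gamma^{1/3}+E(t))$.

H\"older's inequality gives $E\le C(a_0^2+a^{4/3}X^{1/3})$. So, if $X(t)\le1$,
\[
E(t)^{3/2}\le C(a_0^3+a^2)\le C\big(\Gamma+E(t)^2\big).
\]
Since $E$ is small, this means that
\begin{equation}\label{diss}
E(t)-E(t+T_0)\ge cE(t)^{3/2}.
\end{equation}

\medskip
\textit{Third step: bootstrap.} Let $t_0:=E(0)^{-1/2}$, and let $[0,T^*)$ be the
largest interval on which $X<1$. On this interval, \eqref{diss} implies
\begin{equation}\label{decay}
E(t)\le C(t+t_0)^{-2}.
\end{equation}
Thus $\int_0^{T^*}E\le C/t_0$. By \eqref{dE},
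$\int_t^{T^*}\alpha^2\le C(t+t_0)^{-2}$. The Cauchy--Schwarz inequality on the
intervals $2^nt_0\le t+t_0<2^{n+1}t_0$ then gives
$\int_0^{T^*}|\alpha|\le Ct_0^{-1/2}$. For small $\epsilon_0$, \eqref{dX} yields
$X\le2X(0)\le1/2$ on $[0,T^*)$. Hence $T^*=+\infty$, and \eqref{decay} is the
announced decay. In particular $\rho\in L^{3/2}$, and the last assertion follows
from Theorem \ref{th_main}.
\end{proof}

\subsection{Resonant frequencies}

\begin{proof}[Proof of Theorem \ref{th_stab} ii)]
\textit{First step: the shape of the envelope.} Let
\[
w(t):=(1+\gamma\lambda_K^2)\,q_{2,K}\,x_1(t)\overline{x_K(t)}\,e^{-i\omega_Kt},
\qquad h:=I_2-\im(we^{i\omega_Kt}),
\]
and $g:=\alpha^2+a^2+h^2$. By \eqref{dE}, \eqref{free}, \eqref{obs1},
\eqref{obs2} and \eqref{diss}, we have $\int_t^{t+T_0}g\le C\Gamma$. Summing,
\begin{equation}\label{tailg}
\int_t^{+\infty}g\le CE(t)\le C(t+t_0)^{-2}.
\end{equation}
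As in the previous proof, $\alpha$ and $h$ are integrable. Since $q_{1,K}=0$,
equation \eqref{av} gives
\[
|\dot w|\le C\big(|\alpha|(|w|+a)+\sigma\big)\le C(|w|^2+g).
\]
As $|w|\le C(t+t_0)^{-1}$, we get $\dot w\in L^1(0,+\infty)$.

We also need a lower bound on $|w|$. For our initial condition,
$|w(0)|^{-1}\le Ct_0$. As long as $|w(t)|^{-1}\le C_1(t+t_0)$, we have by
\eqref{tailg}
\[
\frac1{|w(t)|}\le C(t+t_0)+CC_1^2\int_0^t(s+t_0)^2g(s)\,\md s
\le C\Big(1+\frac{C_1^2}{t_0}\Big)(t+t_0).
\]
We fix $C_1$ large, and then take $\epsilon$ small, so that $t_0$ is large. The
right-hand side is then at most $C_1(t+t_0)/2$. By continuity, the bound holds
for all $t$, and therefore $w\notin L^1(0,+\infty)$. Finally,
\[
\beta=|w|\,\Theta(\omega_Kt+\arg w)+O(|h|),\qquad\Theta(s):=\max(-\sin s,0),
\]
and the mean value of $\Theta$ is $1/\pi$.

\medskip
\textit{Second step: non resonant terms.} Fix $j\in J_1$ and
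$\omega=\omega_j$, and write $\psi=\psi_\omega$. Call a function
\emph{negligible} if its integral over $[0,t]$ converges as $t\to+\infty$. For
$m\in\Z$, let $w_m:=|w|e^{im\arg w}$. Then $w_m=O(1/t)$ and $\dot w_m\in L^1$.

Let $\nu\in\R$ and let $f\in L^2$ be orthogonal to $\ker(A_0-\nu)$. We can write
$f=(A_0-\nu)\tilde f$, and then
\[
\frac{\md}{\md t}\big(e^{i\nu t}\lag\psi,\tilde f\rag\big)
=-ie^{i\nu t}\lag\psi,f\rag+O(1/t).
\]
An integration by parts shows that
\begin{equation}\label{negl}
w_m\,e^{i\nu t}\lag\psi,f\rag\quad\text{is negligible.}
\end{equation}

\medskip
\textit{Third step: resonant terms.} Assume that $\|P\psi(t)\|\le\delta$ for all
large $t$, with $\delta>0$. Set $\omega_1:=0$ and
$c_l:=e^{i\omega_lt}\lag\psi,\phi_l\rag$. Up to integrable terms,
\[
\dot c_l=-i|w|\,\Theta(\omega_Kt+\arg w)\sin(\omega_jt)\,
e^{i\omega_lt}\lag\psi,Q_1\phi_l\rag .
\]
We replace $\Theta$ by a Fej\'er mean at uniform distance at most
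$\delta|q_{1,j}|$ from it. With $\vartheta:=q_{1,j}|w|/(2\pi)$, the error is
$O(\delta|\vartheta|)$. There remain finitely many terms, with frequencies
$\nu=m\omega_K\pm\omega_j+\omega_l$.

We use rational independence to find those $\nu$ which are eigenvalues of $A_0$.
For $l=1$, the only one is $\nu=\omega_j$, with $m=0$. For $l=j$, they are
$\nu=0$, with $m=0$, and $\nu=\omega_K$, with $m=1$. By \eqref{l3} and
Hypothesis \textit{ii)}, $|\lag Q_1\phi_K,\phi_j\rag|\le C|q_{1,j}|$. Since
$|c_K|\le\delta$, the resonant part of the last term is $O(\delta|\vartheta|)$.
By \eqref{negl}, up to negligible functions,
\[
\dot c_1=-\vartheta c_j+O(\delta|\vartheta|),\qquad
\dot c_j=\vartheta c_1+O(\delta|\vartheta|),
\]
with constants independent of $j$.

The function $\vartheta$ has constant sign and is not integrable. So, for any $t_1$, there is $t_2>t_1$ with
$\int_{t_1}^{t_2}|\vartheta|=1$. Let $t_1\to+\infty$. Since $|c_j|\le\delta$,
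the first equation gives $c_1=c_1(t_1)+O(\delta)+o(1)$ on $[t_1,t_2]$. The
second one then gives
\[
2\delta\ge|c_j(t_2)-c_j(t_1)|\ge|c_1(t_1)|-C\delta-o(1)\ge1-C\delta-o(1).
\]
Hence $\delta\ge\delta_0$ for some $\delta_0>0$ independent of $j$. As
$\dist_{L^2}(\psi,\CC)\ge\|P\psi\|$, the proof is complete.
\end{proof}

\section{Conclusion, open problems and perspectives}

If the oscillating part of the Hamiltonian belongs to $L^{3/2}$ in time, the
averaged system describes \eqref{syst} in $L^2$ for all times, at all large
frequencies outside a set of small measure. At this level of generality, the
exponent cannot be increased and the exceptional set cannot be removed. The
proof of Theorem \ref{th_main} uses only the unitarity of the averaged flow. It
applies without change to any self-adjoint drift, including drifts with
continuous spectrum, and to any bounded self-adjoint $Q_1$ and $Q_2$.

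Three questions are left open. First, Theorem \ref{th_opt} uses strong pulses
and a polarizability which is only continuous. For smooth coefficients and
bounded $\alpha$, we do not know whether averaging can fail at all frequencies
when $3/2<p\le2$. Second, the finite time approximation of \cite{Mo} holds in
$H^2$, whereas ours holds in $L^2$. A small part of the wave function could be
carried to high energies, and our method does not exclude this. Third, Theorem
\ref{th_stab} concerns the feedback \eqref{feedback}, in one dimension and near
the ground state. We have not determined the decay of $\beta$ for large data, in
higher dimension, or for the $C^2$ feedback laws also considered in \cite{Mo}.
In these cases, Theorem \ref{th_main} applies only if $\beta\in L^{3/2}$ can be
established.

\end{document}
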